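# Committee Solutions of Systems of Linear Equations: Size, Approximation and Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

Committee solutions are studied for infeasible systems of $m$ linear equations in $n$ unknowns. For every fixed $n\ge2$, we show that the largest possible size of a minimum committee is $\Theta(m^{n-1})$, and that a minimum committee can be approximated in polynomial time with ratio $O(\log m)$. The algorithm applies to all systems of finite sets whose chains of intersections have bounded length. For this wider class its ratio has the optimal order in $m$, unless $NP\subseteq ZTIME(N^{O(\log\log N)})$. We also prove that a system of equations has a committee whenever every $h(n)$ of its equations have one. The least such $h(n)$ is finite for each $n$, but has no primitive recursive upper bound.

**Key Words.** Minimum Committee Problem, linear equations, approximation algorithms, Helly-type theorems, fractional covers, Ackermann function.

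## Introduction

A committee of an infeasible system is a finite sequence of points such that every constraint holds at more than half of them. For strict homogeneous linear inequalities the basic facts are classical [2]: a committee exists when every two inequalities are compatible, and then $m$ elements suffice.

Khachay [1] proved that finding a minimum committee of linear inequalities is NP-hard. He also derived a logarithmic inapproximability bound for systems of finite sets. The approximation algorithms known for inequalities and for separating committees [1, 3, 4] have ratios polynomial in $m$, even in fixed dimension.

Remark 2 of [1] covers the relations $>,<,\ge,\le$ and leaves out equality. Yet the introductory example of that paper, a plane and three segments with a common end, depends only on incidences between points, lines and a plane. This suggests the following question. *When does a system of linear equations have a committee, how large must the committee be, and how well can its size be minimized?* We know of no earlier treatment of it. We answer it for a fixed number of unknowns. The constants in our upper bounds depend on that number and are enormous.

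The closest earlier work concerns covering problems. Gottlob, Lanzinger, Pichler and Razgon [5] bound the support of fractional covers when any $c$ sets have at most $d$ common points. Hyperplanes in dimension three or more do not satisfy this condition. Moreover, rounding a fractional cover with the usual multiplicative loss destroys a majority. Branching along chains of intersections is used for ordinary covers by Langerman and Morin [6] and Guillemot [7]. We combine it with a precision that grows during the construction, an idea from strong regularity lemmas [8]. Other borrowed tools are credited where they appear.

## 1 Minimum Committee of Linear Equations problem

Let $\mathcal D=\{D_1,\dots,D_m\}$ be a system of nonempty subsets of a set $X$. A *weight* is a nonnegative function $w$ on $X$ with finite support. Put
$$w(D)=\sum_{x\in D}w(x),\qquad |w|=w(X),\qquad \beta_D(w)=2w(D)-|w|.$$
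A point is identified with the unit weight at that point, so $\beta_D(x)=\pm1$. A *committee* with $q$ elements is an integer weight $Q$ with $|Q|=q$ and $\beta_D(Q)\ge1$ for all $D\in\mathcal D$. We shall often use the identity
$$\beta_D(w)=\beta_F(w)+2w(D\setminus F)\qquad(F\subseteq D).\tag{1}$$

Following [1], the problem of finding a minimum committee when $X$ is finite and explicitly given is called MCFS. For inequalities, the following theorem of Mazurov is known.

**Theorem 1** (see [2]). *A system $(a_j,x)>0$, $j=1,\dots,m$, with $a_j\ne0$ has a committee if and only if every two of its inequalities have a common solution. In this case it has a committee with at most $m$ elements.*

Our subject is the system
$$(a_j,x)=b_j\qquad(j=1,\dots,m),\qquad 0\ne a_j\in\mathbb Q^n,\quad b_j\in\mathbb Q.\tag{2}$$
Here $X=\mathbb Q^n$ and the sets $D_j$ are hyperplanes.

**The Minimum Committee of Linear Equations (MCEQ) problem:** given system (2), find a committee with the least number of elements, or report that there is none.

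For example, take $k\ge2$ lines through a point $O$ of the plane, and a further line that misses $O$ and crosses them at $P_1,\dots,P_k$. These $k$ points together with $k-1$ copies of $O$ form a committee. Four lines in general position have no committee, because no point lies on more than two of them.

To state the bounds, put
$$A_1(a)=2a,\qquad A_{k+1}(a)=A_k^{(a)}(1),\qquad \operatorname{Ack}(k)=A_k(3),$$
where the superscript denotes iteration. Thus $A_2(a)=2^a$, and $A_3(a)$ is a tower of $a$ twos. We have $A_k(1)=2$, $A_k(2)=4$, $\operatorname{Ack}(k)\ge3k$ and
$$\operatorname{Ack}(k+2)=A_{k+1}(4)=A_k(\operatorname{Ack}(k+1)).$$
The function $\operatorname{Ack}$ is a version of the Ackermann function and outgrows every primitive recursive function.

## 2 Systems of bounded depth

Let $\mathcal I$ be the family of nonempty intersections of one or more members of $\mathcal D$. The *depth* of $\mathcal D$ is the largest number of sets in a strictly decreasing chain in $\mathcal I$. System (2) has depth at most $n$. Depth does not increase when we pass to a subsystem or restrict the ground set.

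In this section $\mathcal D$ has depth at most $r$, and
$$B=\operatorname{Ack}(r+6).$$

A *group* is a subfamily of $\mathcal D$, possibly empty, labelled by a *core* $F\in\mathcal I\cup\{\emptyset\}$ that is contained in all its members. A *fan* of the group is a sequence of its members, with repetitions allowed, such that every point outside $F$ lies in at most $r$ terms.

**Lemma 1.** *Given a group and a natural number $M$, a greedy procedure finds either a fan of length $M$, or a partition of the group into at most $M^r$ groups with strictly larger cores.*

*Proof.* Choose terms one at a time. Call a set *forbidden* if it is an intersection of one or more earlier terms and differs from the core $F$. The next term may be any member of the group that contains no forbidden set.

Consider the terms containing a point $x\notin F$. Their successive intersections contain $x$, so they are forbidden and strictly decrease. Hence there are at most $r$ such terms. If $M$ terms are chosen, they therefore form a fan.

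If the procedure stops earlier, every member contains a forbidden set, which we take as its new core. Each forbidden set is an intersection of at most $r$ terms, so there are at most $M^r$ of them. ∎

Put
$$E(N)=(N+2^N+1)!,\qquad M(N)=4N\,E(N),\qquad g(N)=N\,M(N)^N.$$
A *splitting process* starts with the single group $\mathcal D$, the core $\emptyset$, and the counter $N=r+1$. One step partitions a group into at most $M(N)^r$ groups with strictly larger cores, and replaces $N$ by $g(N)$. An empty group is split into no groups. Between steps, members may be deleted from groups. The counter always bounds the number of groups created so far.

The next estimate is of the kind known for controlled decreasing sequences [9].

**Lemma 2.** *In every splitting process, $g(N)\le B$ at all times. In particular, the process has fewer than $B$ steps.*

*Proof.* The *level* of a core $F$ is the largest number of sets in a chain in $\mathcal I\cup\{\emptyset\}$ whose least set is $F$. Levels lie between $1$ and $r+1$, and a strictly larger core has a smaller level.

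Put $g_0=g$ and $g_{i+1}(N)=g_i^{(N+1)}(N)$. Suppose that a run of consecutive steps splits only groups of level at most $i$ and takes the counter from $N$ to $N'$. We claim that $g(N')\le g_i(N)$.

For $i=0$ the run is empty. In a run for $i+1$, all new groups have level at most $i$, so at most $N$ steps split a group of level $i+1$. These steps cut the run into at most $N+1$ runs for $i$. If one of those begins with counter $N_1$, then by induction the next begins with counter at most $g_i(N_1)$. The claim follows.

For $N\ge2$ we have $\log_2M(N)\le2^{2N+2}$, whence
$$3g(N)\le M(N)^{N+1}\le2^{2^{3N+2}}\le A_3(3N).$$
By induction, $3g_i(N)\le A_{i+3}(3N)$. Indeed, $3N\le A_{i+3}^{(2N-1)}(1)$, and so
$$3g_{i+1}(N)\le A_{i+3}^{(N+1)}(3N)\le A_{i+4}(3N).$$
Thus at all times $g(N)\le g_{r+1}(r+1)\le A_{r+4}(3r+3)\le B$. ∎

We shall apply Tucker's complementarity theorem to the cores.

**Theorem 2** ([10]). *For every real matrix $P$ there are vectors $u,w\ge0$ such that $Pw\ge0$, $P^Tu\le0$, $u+Pw>0$ and $w-P^Tu>0$.*

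Given sets $F_1,\dots,F_p$, call two points equivalent if they belong to the same sets $F_i$. The equivalence classes are called *types*.

**Lemma 3.** *Let $F_1,\dots,F_p\subseteq X$ and $p\le N$. There are a union of types $Z$, an integer weight $W$, and integers $u_i\ge0$, with $|W|\le E(N)$ and $\sum u_i\le E(N)$, such that:*

1. *$W$ is positive at one point of each type in $Z$ and vanishes elsewhere;*
2. *$\beta_{F_i}(W)\ge0$ for all $i$, with strict inequality if $u_i=0$;*
3. *$\sum_iu_i\beta_{F_i}(x)$ is at most $0$ for all $x$, and at most $-1$ for $x\notin Z$.*

*Proof.* Let $P$ have entries $\beta_{F_i}(x)$, with one column for each type. By Theorem 2, the polyhedron
$$u,w\ge0,\quad Pw\ge0,\quad P^Tu\le0,\quad u+Pw\ge\mathbf 1,\quad w-P^Tu\ge\mathbf 1$$
is nonempty. It has $l\le N+2^N$ variables, and all its coefficients belong to $\{0,\pm1\}$. Multiply a vertex by the absolute value of its basis determinant. By Cramer's rule, the result is an integer point of the polyhedron with coordinates at most $l!$.

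Let $Z$ be the union of the types on which $w$ is positive. Define $W$ by placing each coordinate of $w$ at one point of its type. ∎

For $z\in Z$, let $W_z$ be obtained from $W$ by moving the weight of the type of $z$ to $z$. Then $W_z(z)\ge1$, and (1) gives
$$\beta_D(W_z)\ge2W_z(D\setminus F_i)\qquad\text{whenever }D\supseteq F_i.\tag{3}$$

By Lemmas 1 and 2, we can split without deletions until every group has a fan of length $M(N)$. Apply Lemma 3 to the cores of these groups. We call the resulting groups, fans and data $Z,W,u$ a *decomposition* of $\mathcal D$. A member $D$ of a group with core $F_i$ is *clean* if $(D\setminus F_i)\cap Z=\emptyset$.

**Lemma 4.** *If $u=0$, then $\mathcal D$ has a committee with at most $B$ elements. If $u\ne0$ and every fan has at least $M'=2N\,E(N)$ clean terms, then some subsystem of at most $B$ sets has no committee.*

*Proof.* In the first case $W$ is a committee.

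In the second case choose $M'$ clean terms from each fan. This gives at most $NM'\le B$ sets. Let $c_i(x)$ count the chosen terms $D$ of the $i$th fan with $x\in D\setminus F_i$. Summing over the chosen terms, we get
$$\sum_iu_i\sum_D\beta_D(x)=M'\sum_iu_i\beta_{F_i}(x)+2\sum_iu_ic_i(x).$$
For $x\in Z$ all $c_i(x)$ vanish, so this is nonpositive. For $x\notin Z$ it is at most $-M'+2rE(N)\le0$. Its sum over the elements of a committee of the chosen sets would be positive, which is impossible. ∎

## 3 Size of a minimum committee

Let $q(n,m)$ be the largest size of a minimum committee among systems of at most $m$ equations in $n$ unknowns that have a committee.

**Theorem 3.** *For $n\ge2$ and $m\ge n^2$,*
$$\binom{\lfloor m/n\rfloor-1}{n-1}<q(n,m)\le\bigl(1+m\operatorname{Ack}(n+6)\bigr)^{n-1}.$$
*In particular, $q(n,m)=\Theta(m^{n-1})$ for fixed $n$.*

Both bounds use one construction. A *slider* of length $s$ is a sequence of $s-1$ points and one line $\ell$ such that every hyperplane of the system contains at least $s/2$ of its terms. Hyperplanes containing $\ell$ count as parallel to $\ell$.

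**Lemma 5.** *Suppose system (2) has a slider of length $s$, and the hyperplanes parallel to its line have a committee $Q'$ with $q'\ge1$ elements. Then the system has a committee with at most $q'(1+ms)$ elements.*

*Proof.* For each hyperplane $D$ not parallel to $\ell$, replace $\ell$ in the slider by the point $D\cap\ell$. The resulting weight $V_D$ satisfies $\beta_H(V_D)\ge0$ for every hyperplane $H$ of the system, and $\beta_D(V_D)\ge2$. Since $\beta_D(Q')\ge-q'$, the weight $Q'+q'\sum_DV_D$ is a committee. ∎

*Proof of Theorem 3.* 1. We prove the upper bound, for all $m$, by induction on $n$. Any two sets of a system with a committee intersect, so $q(1,m)=1$.

Let $n\ge2$, and take a decomposition, with $r=n$, of a system that has a committee. If $u=0$, Lemma 4 gives the bound. Let $u\ne0$.

Suppose that every type in $Z$ is a single point. Then $|Z|\le2^N$, so each fan has at most $n2^N\le N\,E(N)$ terms that are not clean. Lemma 4 now contradicts the existence of a committee.

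Hence some point $z$ with $W(z)\ge1$ has the same type as another point $z'$. Nonempty cores are affine subspaces, so every core containing $z$ contains the line $\ell$ through $z$ and $z'$. Replacing one copy of $z$ in $W$ by $\ell$ gives a slider of length at most $B$.

After a change of coordinates, the equations parallel to $\ell$ involve only $n-1$ unknowns. They have a committee, since the whole system has one; if there are no such equations, take any single point. Lemma 5 yields $q(n,m)\le(1+mB)\,q(n-1,m)$.

2. Put $M=\lfloor m/n\rfloor$ and $\varepsilon_k=k\bmod2$. For $k=1,\dots,n$, let block $k$ consist of the equations
$$t^{k-1}(x_1-\varepsilon_k)+\sum_{i=2}^kt^{k-i}x_i=0\qquad(t=1,\dots,M).\tag{4}$$
Block 1 is the single equation $x_1=1$.

For $k\ge2$, take the point $(\varepsilon_k,0,\dots,0)$ and the line through $(1-\varepsilon_k,0,\dots,0)$ parallel to the $k$th axis. They form a slider for blocks $1,\dots,k$: the blocks with the parity of $k$ contain the point, and the others contain the line. Exactly the blocks $1,\dots,k-1$ are parallel to this line. By Lemma 5 and induction, system (4) has a committee.

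Let $Q$ be any committee of (4), with $q$ elements. Put
$$C_k=\{x:x_1=\varepsilon_k,\ x_2=\dots=x_k=0\}\quad(k\le n),\qquad C_{n+1}=\emptyset,\qquad d_k=q-2Q(C_k).$$
The sets $C_k$ and $C_{k+1}$ are disjoint, and $(d_k+d_{k+1})/2$ elements of $Q$ lie outside both. Block 1 gives $d_1\le-1$, so $d_2\ge1$.

A point of $C_{k+1}$ satisfies no equation of block $k$. A point outside $C_k$ satisfies at most $k-1$ of them, because the left side of (4) is then a nonzero polynomial in $t$. Adding the majority conditions of block $k\ge2$, we obtain
$$Md_k<(k-1)(d_k+d_{k+1}).$$
Therefore
$$q=d_{n+1}>\prod_{k=2}^n\frac{M-k+1}{k-1}=\binom{M-1}{n-1}.\qquad∎$$

## 4 Approximation of a minimum committee

### 4.1 Approximation algorithm

Let $X$ be finite. The size of a minimum committee is bounded below by the value of the linear program
$$\min\{|t|:\ t\ge0,\ \beta_D(t)\ge1\ \ (D\in\mathcal D)\}.\tag{5}$$
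Direct rounding makes errors that can far exceed the margin $1$. We first show that, at a constant cost, a fractional committee can be made to win on $D$ even if all its supporters outside a core of $D$ abstain. Only boundedly many cores are needed, so their weights can be rounded almost exactly.

**Lemma 6.** *Let $\mathcal D$ have depth at most $r$, and let $t$ be a rational feasible solution of (5). There are sets $F_D\subseteq D$, at most $B$ of them distinct, and a weight $s$ with $|s|\le C|t|$, such that*
$$s(F_D)-s(X\setminus D)\ge1\qquad(D\in\mathcal D).\tag{6}$$
*Here $C$ depends only on $r$. For fixed $r$, these objects can be found in polynomial time.*

*Proof.* 1. We run a splitting process with deletions. Put $Y_0=\emptyset$. Round $k=1,2,\dots$ consists of three steps, where $N$ is the current counter.

**Step 1.** Apply Lemma 3 to the current cores $F_i$, obtaining $Z$, $W$ and $u$. Put $Y_k=Y_{k-1}\cup Z$ and
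$$\rho_k=t(X\setminus Y_k),\qquad w_k=\sum_{z\in Y_k\setminus Y_{k-1}}t(z)W_z.$$

**Step 2.** Delete every remaining set $D$ whose current core $F$ satisfies
$$4E(N)\;t\bigl(Y_k\cap(D\setminus F)\bigr)\ge\rho_k,\tag{7}$$
and put $F_D=F$ for it. If no sets remain, stop.

**Step 3.** Apply Lemma 1 with $M=M(N)$ to each group, and split one group for which it returns a partition.

We check that Step 3 is possible. Since some set remains, $\rho_k>0$. Hence $Z\ne X$, and $u\ne0$ by Lemma 3. Suppose that every group has a fan of length $M(N)$. Its terms violate (7), and each point outside the core lies in at most $r$ of them. So the average of $t(D\setminus F_i)$ over the $i$th fan is at most
$$\frac{\rho_k}{4E(N)}+\frac{r\rho_k}{M(N)}\le\frac{\rho_k}{2E(N)}.$$
Average the inequalities $\beta_D(t)\ge1$ over each fan, and add the averages with coefficients $u_i$. By (1) and Lemma 3,
$$0<\sum_iu_i\beta_{F_i}(t)+\rho_k\le-t(X\setminus Z)+\rho_k\le0,$$
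a contradiction.

By Lemma 2, the process stops after $\kappa\le B$ rounds and uses at most $B$ cores. Throughout, $E(N)\le B$.

2. Put
$$K_k=(8B^2)^{\kappa+1-k},\qquad s=t+\sum_{k=1}^{\kappa}K_kw_k.$$
Since $|w_k|\le B\,t(Y_k\setminus Y_{k-1})$, we have $|s|\le\bigl(1+B(8B^2)^B\bigr)|t|$.

Let $D$ be deleted in round $k$. Write $F=F_D$ and $a=t(Y_k\cap(D\setminus F))$, so that $\rho_k\le4Ba$ by (7). Consider the linear functional
$$\varphi(w)=w(F)-w(X\setminus D)=\beta_D(w)-w(D\setminus F).$$
First, $\varphi(t)\ge1-a-\rho_k$.

In each round $j\le k$, the core of $D$ was a subset of $F$. By (3),
$$\varphi(w_j)\ge w_j(D\setminus F)\ge t\bigl((Y_j\setminus Y_{j-1})\cap(D\setminus F)\bigr).$$
These rounds together contribute at least $K_ka$ to $\varphi(s)$.

For the later rounds we use $\varphi(w_j)\ge-|w_j|$. They contribute at least $-K_{k+1}B\rho_k$. Consequently,
$$\varphi(s)\ge1+a\bigl(K_k-1-4B-4B^2K_{k+1}\bigr)\ge1.$$

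For fixed $r$, the number of rounds and the size of the programs in Lemma 3 are bounded. So the construction takes polynomial time. ∎

**Theorem 4.** *For every fixed $r$, the MCFS problem for systems of depth at most $r$ has a deterministic polynomial time approximation algorithm with ratio $O(\log m)$. For every fixed $n$, so does the MCEQ problem in $n$ unknowns.*

*Proof.* Solve (5). If it is infeasible, there is no committee. Otherwise apply Lemma 6 to an optimal solution $t$. The sets $F_D$ determine at most $2^B$ types. Put
$$L=2^B+\lceil\log_2m\rceil+2,\qquad f=Ls-\lfloor Ls\rfloor,$$
where the integer part is taken pointwise.

From each type $T$ with $f(T)>0$, draw $\lceil f(T)\rceil$ independent points with probabilities proportional to $f$. At most $|X|$ points are drawn in all. Let $\xi_D$ count those in $D\setminus F_D$, and put $\mu_D=f(D\setminus F_D)$. Then $\mathbb E\xi_D\ge\mu_D$, and independence gives
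$$\mathbb E\,4^{-\xi_D}\le e^{-3\mu_D/4}\le2^{-\mu_D}.$$
Thus $\sum_D2^{\lfloor\mu_D\rfloor}4^{-\xi_D}$ has expectation at most $m$. The conditional expectation of each summand is an explicit rational product. The method of conditional expectations [11] therefore finds, in polynomial time, an outcome for which the sum is at most $m$. For this outcome,
$$2\xi_D\ge\mu_D-1-\log_2m\qquad(D\in\mathcal D).$$

Let $Q$ be the weight $\lfloor Ls\rfloor$ plus the drawn points. Each $F_D$ is a union of types, so
$$|Q|\le L|s|+2^B,\qquad Q(F_D)\ge Ls(F_D),\qquad 2Q(D\setminus F_D)\ge Ls(D\setminus F_D)-1-\log_2m.$$
By (6),
$$\beta_D(Q)\ge L\bigl(s(F_D)-s(X\setminus D)\bigr)-1-\log_2m-2^B\ge1.$$
So $Q$ is a committee, which we output as a list of points with multiplicities. Since $|t|\ge1$, its size is $O(\log m)\,|t|$.

For system (2), choose one solution of every feasible subsystem of at most $n$ equations. There are $O(m^n)$ such points. Every feasible subsystem has the same solution set as at most $n$ of its equations. Hence each element of a committee can be replaced by a chosen point that satisfies all the equations it satisfies. Restricting $X$ to the chosen points gives an MCFS instance of depth at most $n$ with the same optimum. ∎

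### 4.2 Approximation threshold

The following result is due to Kumar, Arya and Ramesh.

**Theorem 5** ([12]). *Unless $NP\subseteq ZTIME(N^{O(\log\log N)})$, the SET COVER problem with $m$ elements has no polynomial time algorithm with ratio $o(\log m)$, even if any two of the given sets share at most one element.*

**Corollary 1.** *Under the same assumption, the approximation threshold of MCFS for systems of depth at most $r$ has order $\log m$, for every fixed $r\ge3$.*

*Proof.* Take an instance as in Theorem 5, with collection of sets $\mathcal C$. Let $C_j\subseteq\mathcal C$ consist of the sets containing the $j$th element. Then $|C_i\cap C_j|\le1$ for $i\ne j$.

The ratio-preserving reduction of [1, Section 2.2] produces the system with members $\mathcal C$ and $C_j\cup\{O\}$, where $O$ is a new point. Each of its nonempty intersections is of one of three kinds:

- a singleton;
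- a pair $\{c,O\}$, or a set $C_j$ with $|C_j|\ge2$;
- a member of the system that is maximal under inclusion.

Each kind is an antichain, so the depth is at most $3$. Now apply Theorems 4 and 5. ∎

Thus the logarithmic threshold of [1] is the true order of approximability when the depth is bounded and at least three.

## 5 Existence of a committee

Let $h(n)$ be the least number such that a system (2) has a committee whenever all its subsystems of at most $h(n)$ equations have one. By Theorem 1, the corresponding number for strict homogeneous inequalities is $2$ in every dimension.

### 5.1 A Helly-type theorem

**Theorem 6.** *A system of depth at most $r$ has a committee if and only if each of its subsystems of at most $\operatorname{Ack}(r+6)$ sets has one. In particular, $h(n)\le\operatorname{Ack}(n+6)$.*

*Proof.* It suffices to bound the size of a system $\mathcal D$ that has no committee and is minimal with this property. By linear programming duality, there are $\lambda_D\ge0$, not all zero, with $\sum_D\lambda_D\beta_D(x)\le0$ for every $x$. By minimality, all $\lambda_D$ are positive.

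Take a decomposition of $\mathcal D$. By Lemma 4, $u\ne0$. For $z\in Z$, the numbers $\beta_D(W_z)$ are nonnegative by (3), while $\sum_D\lambda_D\beta_D(W_z)\le0$. So they all vanish, and (3) shows that every member of $\mathcal D$ is clean. Lemma 4 gives a subsystem of at most $B$ sets without a committee, which must be $\mathcal D$ itself. ∎

*Remark 1.* We have $h(2)=4$. Four lines in general position give the lower bound. Conversely, suppose that every four of at least four distinct lines have a committee. Then no two are parallel, and among any four lines three are concurrent. Let three lines meet at $O$. If two other lines missed $O$, they would form a quadruple in general position with two of those three. So at most one line misses $O$, and the system is either feasible or the example of Section 1.

### 5.2 Lower bound

For a system $S$ of nonempty affine subspaces (*flats*), let $\tau(S)$ be the least $|w|$ subject to $w(D)\ge1$ for all $D\in S$. The system has a committee if and only if $\tau(S)<2$. We use three operations.

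*Sum.* Place several systems from $\mathbb Q^d$ in distinct parallel hyperplanes of $\mathbb Q^{d+1}$. Their values $\tau$ add.

*Product.* Take all flats $D\times D'$ with $D\in S$ and $D'\in S'$. The values multiply, as the products of optimal primal solutions and of optimal dual solutions show.

*Cone.* For $S$ in $\mathbb Q^d$, take the hyperplane $H=\mathbb Q^d\times\{1\}$ and the linear spans of the flats $D\times\{1\}$. The new value is $2-1/\tau(S)$. Indeed, all weight outside $H$ can be moved to the origin. If $H$ carries weight $b\ge1$, the least weight needed at the origin is $\max\{0,1-b/\tau(S)\}$. The total is smallest for $b=1$.

The cone is the geometric form of the SET COVER reduction in [1]. We iterate it, following the greedy underapproximation of a number by unit fractions. A comparable nested recursion produces the tiny gaps between fusible numbers [13].

**Lemma 7.** *For natural $k,l$ and real $y\ge2l-1$, there is a system $S$ of flats in $\mathbb Q^{2k+1}$ with*
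$$y<\tau(S)\le y+1/A_{k+1}(l).$$

*Proof.* Put $p=\lfloor y\rfloor+1\ge2l$ and $e_0=1/(p-y)\ge1$. We successively choose systems $S_1,\dots,S_l$ in $\mathbb Q^{2k-1}$ with $\tau(S_i)=e_{i-1}+\gamma_i$ and $\gamma_i>0$. Here $e_i$ is defined by
$$\frac1{e_i}=\frac1{e_{i-1}}-\frac1{\tau(S_i)},\qquad\text{that is,}\qquad e_i=e_{i-1}+\frac{e_{i-1}^2}{\gamma_i}.$$
Let $S$ be the sum of their cones and of $p-2l$ single points. Then
$$\tau(S)=p-\sum_i1/\tau(S_i)=y+1/e_l.$$
It remains to achieve $e_l\ge A_{k+1}(l)$. We use induction on $k$.

For $k=1$, let $S_i$ consist of $\lfloor e_{i-1}\rfloor+1$ distinct points. Then $\gamma_i\le1$, so $e_i\ge2e_{i-1}$ and $e_l\ge2^l$.

For $k>1$, put $a_0=1$ and $a_i=A_k(a_{i-1})$. We maintain $e_i\ge2a_i-1$. Given this inequality for $i-1$, the induction hypothesis provides $S_i$ with $\gamma_i\le1/a_i$. Then
$$e_i\ge e_{i-1}+e_{i-1}^2a_i\ge2a_i-1,$$
because $a_1=2$, and $e_{i-1}\ge3$ for $i\ge2$. Hence $e_l\ge a_l=A_{k+1}(l)$. ∎

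**Theorem 7.** *For $n\ge18$ we have $h(n)\ge\operatorname{Ack}(\lfloor n/2\rfloor-7)$.*

*Proof.* 1. Let $k\ge1$ and $h=\operatorname{Ack}(k+1)-1$. Lemma 7 with $l=3$ gives a system $S$ in $\mathbb Q^{2k+1}$ with $5<\tau(S)<5+1/h$. Choose a natural number $K>h$ with $\tau(S)>5+1/K$, and fix $K$ points on a line.

For a nonempty subset $J$ of these points, the cone over $J$ is a planar system with value $2-1/|J|$. Embed it in $\mathbb Q^{2k+1}$, and let $S_J$ be its sum with $S$. Then
$$\tau(S_J)=\tau(S)+2-1/|J|.$$

Let $\Delta$ consist of the $14$ facet hyperplanes of a simplex in $\mathbb Q^{13}$, so that $\tau(\Delta)=14/13$. Let $R_J$ be the product of $\Delta$ with the cone over $S_J$. It consists of proper flats in $\mathbb Q^n$, where $n=2k+16$, and
$$\tau(R_J)=\frac{14}{13}\Bigl(2-\frac1{\tau(S_J)}\Bigr).$$
This value increases with $\tau(S_J)$ and equals $2$ when $\tau(S_J)=7$.

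So the system $R$ obtained from all $K$ points has $\tau(R)>2$. Any $h$ of its flats belong to some $R_J$ with $|J|=h$. For that system $\tau(R_J)<2$, so these flats have a committee.

2. Write each flat $F\in R$ as $f_1=\dots=f_c=0$, where the $f_i$ are affine functions with independent linear parts. Replace $F$ by the $M$ equations
$$\sum_{i=1}^ct^{i-1}f_i=0\qquad(t=1,\dots,M),$$
where $M$ is so large that $1/\tau(R)+n/M\le1/2$. Each new hyperplane contains its flat, so any $h$ of the equations have a committee.

Let $Q$ be any nonzero weight. Some $F\in R$ has $Q(F)\le|Q|/\tau(R)$. A point outside $F$ satisfies fewer than $n$ of the equations replacing $F$. Hence one of these equations holds on a set of weight at most $|Q|/\tau(R)+n|Q|/M\le|Q|/2$. The whole system therefore has no committee.

This proves $h(2k+16)\ge\operatorname{Ack}(k+1)$. For odd $n$, add an unused unknown. ∎

For example, $h(24)$ is at least a tower of $65536$ twos.

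*Remark 2.* The cone also shows that MCEQ is NP-hard for every fixed $n\ge3$. By the Lemma of [1], it turns a family of lines in the plane whose smallest piercing set has $k$ points into a system of planes whose minimum committee has $2k-1$ elements. Computing $k$ is NP-hard [14].

## Conclusion

Committees of linear equations behave very differently from committees of linear inequalities. With a fixed number $n$ of unknowns, their worst-case size is $\Theta(m^{n-1})$, and a minimum committee can be approximated in polynomial time with ratio $O(\log m)$. Their existence is decided by subsystems of bounded size, but the bound necessarily has Ackermannian growth in $n$.

Under the assumption of Theorem 5, the logarithmic ratio has the optimal order for abstract systems of any fixed depth $r\ge3$. We have not shown that it is optimal for equations themselves. We also do not know whether the constants in Theorems 3 and 4 must grow as fast as $h(n)$.
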